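# How Fast Strong Convergence Can Fail in the Inertial Iteration for the Split Common Fixed-Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial iteration of Dang and Gao (2013) for a consistent split common fixed-point problem converges weakly, but not always strongly. We determine exactly how fast it can keep moving when the inertial parameters stay away from 1 and satisfy the usual summability condition. Suppose that each quasi-nonexpansive operator is boundedly linearly regular, as projections are. Then some orbit eventually moves at least a fixed distance between consecutive prescribed times $n_1<n_2<\cdots$ if and only if $\sum_j 1/\log(n_{j+1}/n_j)<\infty$. Every such sequence of times is realized by alternating projections between a hyperplane and a cone. In this class, the worst-case number of moves of a fixed small size in $n$ steps has order $\sqrt{\log n}$. We also find the exact criteria for Hölder regular and for merely demiclosed operators. For linearly and Hölder regular operators, an integral test decides which smooth, regularly varying bounds on the residual force strong convergence. No joint regularity of the constraints is assumed.

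## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point $x$ with

$$x\in C,\qquad Ax\in Q, \tag{1}$$

where $C$ and $Q$ are closed convex subsets of two Hilbert spaces and $A$ is a bounded linear operator. Byrne's CQ algorithm [2] solves it by projections. In the split common fixed-point problem [3], the sets are given only as $C=\operatorname{Fix}(U)$ and $Q=\operatorname{Fix}(T)$. Moudafi [4] treated quasi-nonexpansive $U$ and $T$, and Dang and Gao [5] added the inertial step of Alvarez and Attouch [6]:

$$
\begin{aligned}
y^k&=x^k+\theta_k(x^k-x^{k-1}),\\
x^{k+1}&=\big((1-\alpha_k)I+\alpha_kU\big)\big(y^k+\lambda A^*(T-I)Ay^k\big).
\end{aligned} \tag{2}
$$

They proved weak convergence when a solution exists, $U-I$ and $T-I$ are demiclosed at zero, the relaxation parameters lie in the usual ranges, and

$$0\le\theta_k\le\theta<1,\qquad S:=\sum_k\theta_k\|x^k-x^{k-1}\|^2<\infty. \tag{3}$$

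They named strong convergence as the next goal.

Strong convergence can be obtained by changing the algorithm [7], or by imposing regularity on the constraints jointly [8]. Without such measures it can fail, since (2) contains the method of alternating projections, for which Hundal [9] gave a counterexample; see also [10, 11]. Earlier examples concern nonexpansive iterations [12] and the proximal point algorithm [13]. Recent ones concern Cesàro means [14, 15] and FISTA [16].

These examples show that failure occurs. Our purpose is to determine how fast a nonconvergent orbit can move, and which decay of the residual rules failure out. The standard convergence proof gives only $\sum_k\|x^{k+1}-x^k\|^2<\infty$, which leaves room for almost $\sqrt n$ moves of a fixed size in $n$ steps.

We keep the hypotheses of [5] and classify the operators by an exponent $\nu\in[0,1]$. Each operator separately satisfies $\operatorname{dist}(x,\operatorname{Fix}(T))\le\kappa\|Tx-x\|^\nu$ on bounded sets. Projections have $\nu=1$, while $\nu=0$ adds nothing to the hypotheses of [5]. We prove the following.

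**(i)** For $\nu=1$, there is an orbit with $\liminf_j\|x^{n_{j+1}}-x^{n_j}\|>0$ if and only if

$$\sum_j\frac1{\log(n_{j+1}/n_j)}<\infty. \tag{4}$$

Thus $n_j\approx\exp(j^2\log j)$ is impossible, whereas $n_j\approx\exp(j^2\log^2j)$ occurs. The examples are alternating projections between a hyperplane and a cone. For each $\theta<1$, they can be chosen to work for all inertial parameters in $[0,\theta]$ at once.

**(ii)** For $0\le\nu<1$, the necessary and sufficient condition is

$$\sum_j(n_{j+1}-n_j)^{-(1-\nu)/(1+\nu)}<\infty. \tag{5}$$

**(iii)** For $\nu=1$, the first $n$ iterates make $O(\sqrt{\log n})$ moves of a fixed size. The bound does not depend on the dimension or on the angle between the constraints, and its order in $n$ is optimal.

**(iv)** Let $0<\nu\le1$, and let $b>0$ be such that $tb'(t)/b(t)$ has a finite limit. A residual bound $O(b(k))$ forces strong convergence if and only if $\int^\infty b(t)^{(1+\nu)/2}t^{-1/2}dt<\infty$. For $\nu=1$, the bound $k^{-1/2}(\log k)^{-q}$ therefore suffices exactly when $q>1$. The triangle inequality would require summable residuals.

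To our knowledge, these characterizations are new even for alternating projections. The closest antecedent of our upper bounds is the classical estimate $\int t\|\dot x(t)\|^2dt<\infty$ for convex gradient flows [17]. Its discrete analogue gives the necessity of (4) for two exact projections without inertia. That argument needs a potential function, which is unavailable for general quasi-nonexpansive operators. We instead apply the Fejér inequality to approximate solutions, an idea also used in [18].

For the converse statements we use Hundal's idea of lifting a curve on the unit sphere to a cone. Related constructions appear in [14–16], and we claim no novelty for the curve. The new point is that the orbit can be made to follow every admissible time schedule.

Section 2 contains definitions and two elementary lemmas. Section 3 bounds the motion of the iterates, and Section 4 constructs orbits with prescribed motion. Section 5 combines the two.

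## 2. Preliminaries

All Hilbert spaces are real. We write $P_Q$ for the projection onto $Q$ and $[t]_+=\max\{t,0\}$. The letters $K$ and $c$ denote positive constants that may change from line to line.

An operator $T$ is *quasi-nonexpansive* if $\operatorname{Fix}(T)\ne\emptyset$ and $\|Tx-q\|\le\|x-q\|$ for all $x$ and all $q\in\operatorname{Fix}(T)$. Its fixed-point set is then closed and convex.

**Definition 1.** Let $0\le\nu\le1$. A quasi-nonexpansive operator $T$ is *regular of order $\nu$* if both of the following hold.

1. $T-I$ is demiclosed at zero: $x_n\rightharpoonup x$ and $Tx_n-x_n\to0$ imply $Tx=x$.
2. For each bounded set there is $\kappa$ such that, on this set,

$$\operatorname{dist}(x,\operatorname{Fix}(T))\le\kappa\|Tx-x\|^\nu. \tag{6}$$

We use the convention $0^0=1$, so (6) is automatic for $\nu=0$. Order 1 is bounded linear regularity, and the intermediate orders are bounded Hölder regularity [19]. Projections and reflections $2P_Q-I$ have order 1. So do subgradient projections of a convex function that takes a negative value and whose subgradients are bounded on bounded sets [8, Example 2.10].

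**Definition 2.** A strictly increasing sequence $\{n_j\}$ of positive integers is a *timetable* of $\{x^k\}$ if

$$\liminf_{j\to\infty}\|x^{n_{j+1}}-x^{n_j}\|>0.$$

For $\varepsilon>0$, let $N_\varepsilon(n)$ be the largest $N$ for which there are indices $0\le n_0<\dots<n_N\le n$ with $\|x^{n_{j+1}}-x^{n_j}\|\ge\varepsilon$ for all $j<N$.

A sequence fails to converge strongly exactly when it has a timetable.

The first lemma is the usual Fejér inequality, written for a comparison point that need not be feasible.

**Lemma 3.** *Let $T$ be quasi-nonexpansive, $\lambda>0$, $y^+=y+\lambda A^*(T-I)Ay$ and $r=\|(T-I)Ay\|$. Then, for every $z$,*

$$\|y^+-z\|^2\le\|y-z\|^2-\lambda(1-\lambda\|A\|^2)r^2+2\lambda r\operatorname{dist}(Az,\operatorname{Fix}(T)).$$

*Proof.* Let $q$ be the projection of $Az$ onto $\operatorname{Fix}(T)$. Quasi-nonexpansiveness gives $2\langle(T-I)Ay,Ay-q\rangle\le-r^2$. Hence

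$$2\langle(T-I)Ay,Ay-Az\rangle\le-r^2+2r\|Az-q\|.$$

Now expand $\|y^+-z\|^2$. □

All our examples lie in $\mathcal H=L^2(\mathbb R)\times\mathbb R$. We identify $L^2(\mathbb R)$ with the hyperplane $C=L^2(\mathbb R)\times\{0\}$. For $u\in\mathbb R$, let $w(u)\in C$ be the function $\zeta\mapsto(2/\pi)^{1/4}e^{-(\zeta-u)^2}$. Then

$$\langle w(u),w(u+s)\rangle=e^{-s^2/2}. \tag{7}$$

Thus $w$ is a 1-Lipschitz curve on the unit sphere, and $w(u)\rightharpoonup0$ as $u\to\infty$. For $r,r'>0$,

$$\|rw(u)-r'w(u+s)\|^2\ge2rr'\big(1-e^{-s^2/2}\big). \tag{8}$$

**Lemma 4.** *For $u\in\mathbb R$ and $d,\tau\in(0,1]$, put*

$$\mu(d,\tau)=\frac{e^{-d^2/2}}{1+\tau^2},\qquad \xi=(w(u-d),0)-\mu(d,\tau)\,(w(u),\tau),$$

$$g_{d,\tau}(s)=e^{-s^2/2}\big[(1+\tau^2)e^{-sd}-1\big].$$

*Write $\mu$ and $g$ for short. Then, for all $s,h\in\mathbb R$:*

1. *$\langle\xi,(w(u+s),h)\rangle=\mu\,(g(s)-\tau h)$. Moreover, $\xi\perp(w(u),\tau)$ and $\mu\tau\le\|\xi\|\le d+\tau$.*
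2. *$g(s)\le e^{|s|-s^2/2}(\tau^2+d[-s]_+)$, and $g(s)\le0$ if $sd\ge\tau^2$.*
3. *If $d,\tau\le1/4$, then*

$$g(s)\le\Big[\tau-\frac{(1+\tau^2)d}{2\tau}\,s\Big]_+^2. \tag{9}$$

*Proof.* The identity in part 1 follows from (7). Taking $s=0$ and $h=\tau$ gives the orthogonality. Thus $\|\xi\|$ is the distance from $(w(u-d),0)$ to the line spanned by $(w(u),\tau)$, which is at most $d+\tau$. The last coordinate of $\xi$ is $-\mu\tau$.

Part 2 follows from the inequalities $e^{-sd}\le e^{|s|}$, $e^{-sd}-1\le d[-s]_+e^{|s|}$ and $1+\tau^2\le e^{\tau^2}$.

For part 3, let $y(s)=(1+\tau^2)e^{-sd}$. Where $y\le1$, we have $g\le0$. Where $1<y\le2$,

$$\big(\sqrt{y-1}\big)''=\frac{d^2y(y-2)}{4(y-1)^{3/2}}\le0.$$

This interval contains $s=0$, so on it $\sqrt{y-1}$ lies below its tangent at 0. Since $g\le y-1$ there, (9) follows.

Finally, define $s_0$ by $y(s_0)=2$. Then $s_0\le-4\log(32/17)<-2$. For $s\le s_0$,

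$$(\log g)'=-s-\frac{dy}{y-1}\ge2-2d>0,$$

so $g(s)\le g(s_0)$. The right side of (9) is nonincreasing in $s$, which completes the proof. □

## 3. The Inertial Algorithm and Its Speed Limit

### 3.1. The Inertial Algorithm

The estimates hold for any finite number of constraints. Let $A_i:H\to H_i$ be nonzero bounded linear operators and let $T_i:H_i\to H_i$ be quasi-nonexpansive, for $1\le i\le p$. Put

$$D(z)=\max_i\operatorname{dist}(A_iz,\operatorname{Fix}(T_i)),\qquad\Gamma=\{z:D(z)=0\}.$$

**Algorithm 5.**

*Initialization:* Choose $x^{-1}=x^0\in H$ and $\delta\in(0,1)$.

*Iterative step:* Choose $\theta_k\ge0$ and $\lambda_{k,i}\in[\delta,(1-\delta)/\|A_i\|^2]$, and set

$$
\begin{aligned}
y^{k,0}&=x^k+\theta_k(x^k-x^{k-1}),\\
y^{k,i}&=y^{k,i-1}+\lambda_{k,i}A_i^*(T_i-I)A_iy^{k,i-1}\qquad(1\le i\le p),\\
x^{k+1}&=y^{k,p}.
\end{aligned}
$$

Iteration (2) is the case $p=2$, $(A_1,T_1)=(A,T)$, $(A_2,T_2)=(I,U)$. Cyclic projections are obtained with $A_i=I$, reflections $T_i$, $\lambda_{k,i}=1/2$ and $\theta_k=0$.

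We call $\{x^k\}$ an *orbit of order $\nu$* if it is generated by Algorithm 5, $\Gamma\ne\emptyset$, every $T_i$ is regular of order $\nu$, and (3) holds. Its *residual* is

$$\rho_k=\sum_{i=1}^p\|(T_i-I)A_iy^{k,i-1}\|.$$

We also write

$$v_k=\|x^k-x^{k-1}\|,\qquad\sigma_k=\rho_k+v_k,\qquad E=\operatorname{dist}(x^0,\Gamma)^2+S.$$

### 3.2. Bounds on the Motion of the Iterates

**Lemma 6.** *An orbit of order $\nu$ is bounded, and $\sum_k\sigma_k^2\le KE$. For all $0\le l\le n$,*

$$\|x^n-x^l\|^2\le K\sum_{k=l}^{n-1}\big(\sigma_k^{1+\nu}+\sigma_l^{1+\nu}\big). \tag{10}$$

*If $\nu=1$, then $K$ depends only on $p$, $\delta$, $\theta$, the norms $\|A_i\|$, and a constant $\kappa$ for which (6) holds at the points where the operators are evaluated.*

*Proof.* Put $h_k(z)=\|x^k-z\|^2-\|x^{k-1}-z\|^2$. We have

$$\|y^{k,0}-z\|^2=\|x^k-z\|^2+\theta_kh_k(z)+\theta_k(1+\theta_k)v_k^2.$$

Applying Lemma 3 to the $p$ substeps gives, for every $z\in H$,

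$$h_{k+1}(z)\le\theta_kh_k(z)+2\theta_kv_k^2-\frac{\delta^2}{p}\rho_k^2+K\rho_kD(z). \tag{11}$$

First take $z=P_\Gamma x^0$ and argue as in [5, 6]. Since $h_0(z)=0$, (11) gives $\sum_k[h_k(z)]_+\le2S/(1-\theta)$. Hence the orbit is bounded, and summing (11) gives $\sum_k\rho_k^2\le KE$. The algorithm also gives

$$v_{k+1}\le\theta v_k+K\rho_k,\qquad\|y^{k,i}-x^k\|\le K\sigma_k. \tag{12}$$

The first inequality implies $\sum_k\sigma_k^2\le KE$. The second shows that all evaluation points are bounded. By (6),

$$D(x^l)\le K\sigma_l+\kappa\rho_l^\nu\le K\sigma_l^\nu. \tag{13}$$

Now take $z=x^l$ in (11). Then $h_l(x^l)=-v_l^2\le0$, and

$$[h_{k+1}(x^l)]_+\le\theta[h_k(x^l)]_++K\big(\sigma_k^2+\sigma_k\sigma_l^\nu\big).$$

Summing over $l\le k<n$ yields

$$\|x^n-x^l\|^2=\sum_{k=l}^{n-1}h_{k+1}(x^l)\le\frac K{1-\theta}\sum_{k=l}^{n-1}\big(\sigma_k^2+\sigma_k\sigma_l^\nu\big).$$

Since $\{\sigma_k\}$ is bounded and $\sigma_k\sigma_l^\nu\le\sigma_k^{1+\nu}+\sigma_l^{1+\nu}$, this proves (10). For $\nu=1$, the bound on $\{\sigma_k\}$ is needed neither here nor in (13). □

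Choosing the best comparison point from the recent past removes the term $\sigma_l$ from (10). For an interval $J$ of indices, put $\Delta(J)=\operatorname{diam}\{x^k:k\in J\}$. The *dyadic blocks* of an interval $[k_1,k_2]$, where $k_2=\infty$ is allowed, are its nonempty intersections with

$$[k_1,k_1+2]\qquad\text{and}\qquad[k_1+2^i,k_1+2^{i+1}],\quad i\ge1.$$

Consecutive blocks share an endpoint.

**Lemma 7.** *For an orbit of order $\nu$ and integers $1\le m\le n\le n'\le n+2m$,*

$$\Delta([n,n'])^2\le K\sum_{k=n-m}^{n'-1}\sigma_k^{1+\nu}. \tag{14}$$

*If $\nu=1$, the dyadic blocks $J$ of any interval $[k_1,k_2]$ satisfy*

$$\sum_J\Delta(J)^2\le K_0\sum_{k_1\le k<k_2}\sigma_k^2, \tag{15}$$

*where $K_0$ depends only on the quantities listed in Lemma 6.*

*Proof.* Choose $l\in[n-m,n-1]$ with $\sigma_l$ minimal. Then

$$(n'-l)\sigma_l^{1+\nu}\le3m\,\sigma_l^{1+\nu}\le3\sum_{k=n-m}^{n-1}\sigma_k^{1+\nu}.$$

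Apply (10) to each index in $[n,n']$ and use the triangle inequality. This gives (14).

For the block starting at $k_1+2^i$, use (14) with $n=k_1+2^i$ and $m=2^{i-1}$. Each index occurs in at most two of the resulting sums. For the first block, use $\|x^{k+1}-x^k\|\le K\sigma_k$, which follows from (12). □

## 4. Orbits with Prescribed Motion

Throughout this section we work in $\mathcal H$ and take

$$p=2,\qquad A_1=A_2=I,\qquad\lambda_{k,i}=\tfrac12,\qquad T_2=2P_C-I. \tag{16}$$

These choices are admissible in [5]. The set $Q=\operatorname{Fix}(T_1)$ will be a closed convex cone, so $0\in\Gamma$.

### 4.1. Projections

With $T_1=2P_Q-I$, Algorithm 5 becomes

$$x^{k+1}=P_CP_Q\big(x^k+\theta_k(x^k-x^{k-1})\big). \tag{17}$$

We prescribe the speed along the curve $w$ and then compute a cone that produces it exactly.

**Lemma 8.** *Let $\omega:[1,\infty)\to(0,\infty)$ be of class $C^1$, with*

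$$|t\omega'(t)|\le\frac{\omega(t)}{20},\qquad W:=\int_1^\infty\omega(t)^2\,\frac{dt}t<\infty.$$

*Let $u$ satisfy $u'(t)=\omega(t)/t$. Then there are a closed convex cone $Q$ and an integer $t_0\ge8$ such that (17), with $\theta_k=0$, has the orbit*

$$x^k=r_kw(u(t_0+k)),\qquad r_0=1,\qquad r_k\downarrow r\ge e^{-7W}.$$

*Its residual is $O(\omega(k)/\sqrt k)$. If $\omega\le1/10$, one may take $t_0=8$.*

*Proof.* For $t\ge8$ define

$$d(t)=u(t)-u(t-1),\qquad q(t)=d(t)u'(t),$$

$$\phi(t)=\int_t^\infty q(s)\,ds,\qquad\tau(t)=\sqrt{e^{2\phi(t)}-1}.$$

The hypothesis gives $0.95/t\le-u''/u'\le1.05/t$. Integrating over $[t-1,t]$, we obtain

$$\frac{0.95}t\le-\frac{d'}d\le\frac{1.05}{t-1},\qquad\text{and hence}\qquad\frac{1.9}t\le-\frac{q'}q\le\frac{2.1}{t-1}.$$

Therefore $\phi$ is finite and

$$\frac{t-1}{1.1}\,q(t)\le\phi(t)\le\frac t{0.9}\,q(t). \tag{18}$$

Also $d(t)\le u'(t-1)\le2u'(t)$. Thus

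$$d(t)\le\frac{2\omega(t)}t,\qquad\phi(t)\le\frac{3\omega(t)^2}t. \tag{19}$$

Both bounds decrease to zero. Choose $t_0\ge8$ such that $d,\tau\le1/4$ on $[t_0,\infty)$. If $\omega\le1/10$, then (19) permits $t_0=8$. Let $Q$ be the closed convex cone generated by

$$\big(w(u(t)),\tau(t)\big),\qquad t\ge t_0.$$

We claim that $\sqrt\tau$ is convex as a function of $u$. Its derivative with respect to $u$ is

$$-\frac{(1+\tau^2)d}{2\tau^{3/2}}=-\frac12\cdot\frac d{\phi^{3/4}}\cdot e^{\phi/2}\Big(\frac\phi{1-e^{-2\phi}}\Big)^{3/4}. \tag{20}$$

The last two factors increase with $\phi$, so they decrease with $t$. By (18),

$$\Big(\log\frac d{\phi^{3/4}}\Big)'=\frac{d'}d+\frac{3q}{4\phi}\le-\frac{0.95}t+\frac{0.825}{t-1}\le0\qquad(t\ge8).$$

Hence (20) is nondecreasing, which proves the claim.

Fix $t,t'\ge t_0$. Write $d=d(t)$, $\tau=\tau(t)$ and $s=u(t')-u(t)$. The tangent inequality for $\sqrt\tau$, multiplied by $\sqrt{\tau(t)}$, reads

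$$\sqrt{\tau(t)\tau(t')}\ge\tau-\frac{(1+\tau^2)d}{2\tau}\,s.$$

By (9), $g_{d,\tau}(s)\le\tau(t)\tau(t')$. Lemma 4(1) now shows that

$$\xi=(w(u(t-1)),0)-\mu(d,\tau)\big(w(u(t)),\tau\big)$$

has nonpositive inner product with every element of $Q$. It is also orthogonal to $(w(u(t)),\tau)$. Consequently

$$P_Q\,w(u(t-1))=\mu(d,\tau)\big(w(u(t)),\tau\big).$$

Both $P_C$ and $P_Q$ are positively homogeneous. The orbit therefore has the stated form, with

$$r_k=\prod_{t=t_0+1}^{t_0+k}\mu(d(t),\tau(t)).$$

By (19), $-\log\mu=d^2/2+2\phi\le7\omega(t)^2/t$. This bound decreases in $t$, so $r_k\ge e^{-7W}$.

Finally, $\rho_k\le4\|x^k-P_Qx^k\|\le4(d(t)+\tau(t))$ at $t=t_0+k+1$. The residual bound follows from (19). □

**Theorem 9.** *Let $\psi:[1,\infty)\to\mathbb R$ be nondecreasing, unbounded and locally absolutely continuous, with*

$$\int_1^\infty t\,\psi'(t)^2\,dt<\infty. \tag{21}$$

*Then there is a closed convex cone $Q\subset\mathcal H$ with the following properties.*

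1. *Some orbit $\{\tilde x^k\}$ of $P_CP_Q$ satisfies $\|\tilde x^k-w(\psi(k))\|\to0$.*
2. *For every $\theta<1$ and $\eta>0$, there is a starting point $x^{-1}=x^0$ such that, for every choice of $\theta_k\in[0,\theta]$, the sequence (17) satisfies (3) and*
$$\limsup_{k\to\infty}\|x^k-w(\psi(k))\|\le\eta.$$

*Proof.* (1) Put $V(s)=e^s\psi'(e^s)$ for $s\ge0$ and $V(s)=0$ for $s<0$. By (21), $V\in L^2(\mathbb R)$. Let $F(s)=e^{-|s|/20}/40$, and define

$$\omega(e^s)=(V*F)(s),\qquad u(e^s)=\psi(1)+\int_{-\infty}^s(V*F)(s')\,ds'.$$

The function $V*F$ is positive, square integrable and of class $C^1$. Moreover $|(V*F)'|\le(V*F)/20$, so Lemma 8 applies.

We have $u(e^s)-\psi(e^s)=(V*G)(s)$, where

$$G(s)=\int_{-\infty}^sF(s')\,ds'-\mathbf 1_{\{s>0\}}$$

belongs to $L^2(\mathbb R)$. A convolution of two $L^2$ functions vanishes at infinity. Since also $u'(t)\to0$, we obtain $u(t_0+k)-\psi(k)\to0$. Dividing the orbit of Lemma 8 by $r$ proves part 1.

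(2) Start from $x^0=\tilde x^{k_0}$ and put $\eta_0=\operatorname{dist}(x^0,Q)$. This number tends to zero as $k_0\to\infty$. In the rest of the proof, $K$ depends only on $\theta$.

On $C$, the function $f=\frac12\operatorname{dist}(\cdot,Q)^2$ is convex, with gradient $\nabla f=I-P_CP_Q$. Since $I-P_Q$ is firmly nonexpansive,

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2. \tag{22}$$

Write $y^k=y^{k,0}$, so that $x^{k+1}=y^k-\nabla f(y^k)$. The descent inequality and convexity give

$$
\begin{aligned}
f(x^{k+1})&\le f(x^k)+\langle\nabla f(y^k),y^k-x^k\rangle-\tfrac12\|\nabla f(y^k)\|^2\\
&=f(x^k)+\tfrac12\theta_k^2v_k^2-\tfrac12v_{k+1}^2.
\end{aligned}
$$

Hence $(1-\theta^2)\sum_kv_k^2\le\eta_0^2$. In particular, (3) holds.

We use the weights of Attouch and Cabot [20],

$$t_k=1+\theta_k+\theta_k\theta_{k+1}+\cdots\in[1,(1-\theta)^{-1}],$$

which satisfy $t_k=1+\theta_kt_{k+1}$. The points $z^k=x^k+(t_k-1)(x^k-x^{k-1})$ then obey

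$$z^{k+1}-z^k=-t_{k+1}\nabla f(y^k).$$

Let $s_0=0$ and $s_k=t_1+\dots+t_k$. Let $Z$ be piecewise affine with $Z(s_k)=z^k$, and let $Y=y^k$ on $[s_k,s_{k+1})$. On this interval, $Z'=-\nabla f(Y)$ and $\|Z-Y\|\le K(v_k+v_{k+1})$. Therefore

$$\int_0^\infty\|Z-Y\|^2\,ds\le K\eta_0^2.$$

Define $\tilde Z$ and $\tilde Y$ in the same way for $\theta_k\equiv0$ and the same starting point. By (22) and Young's inequality, almost everywhere,

$$\big(\|Z-\tilde Z\|^2\big)'\le\tfrac12\|(Z-Y)-(\tilde Z-\tilde Y)\|^2.$$

Since $Z(0)=\tilde Z(0)$, it follows that $\|x^k-\tilde Z(s_k)\|\le K\eta_0$ for all $k$.

The curve $\tilde Z$ interpolates $\tilde x^{k_0},\tilde x^{k_0+1},\dots$ at the integers, and $k\le s_k\le k/(1-\theta)$. By (21) and the Cauchy–Schwarz inequality, $\psi(Lk)-\psi(k)\to0$ for each fixed $L>1$. Thus $\tilde Z(s_k)-w(\psi(k))\to0$. Choose $k_0$ with $K\eta_0\le\eta$. □

### 4.2. Operators of Order Less Than One

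For $\nu<1$, the operator may take a step of size $\tau$ at a distance of order $\tau^\nu$ from its fixed-point set. This allows faster motion.

**Lemma 10.** *Let $0\le\nu<1$ and $u_k\uparrow\infty$. Suppose that $d_k=u_{k+1}-u_k$ and $\tau_k$ lie in $(0,1]$, that $d_k=O(\tau_k)$, and that $\sum_k\tau_k^2<\infty$. Suppose also that, for some $L>0$,*

$$g_{d_k,\tau_k}(u_l-u_{k+1})\le L\tau_k\tau_l^\nu\qquad(k,l\ge0). \tag{23}$$

*Then there is a continuous operator $T_1$, regular of order $\nu$, for which Algorithm 5 with (16) and $\theta_k=0$ has the orbit $x^k=r_kw(u_k)$. Here $r_k\downarrow r>0$ and $\rho_k=O(\tau_k)$.*

*Proof.* Put $r_0=1$ and $r_{k+1}=\mu(d_k,\tau_k)r_k$. Square summability gives $r>0$. Define

$$x^k=r_kw(u_k),\qquad z^k=r_{k+1}(w(u_{k+1}),\tau_k),\qquad\xi_k=x^k-z^k.$$

Let $Q$ be the closed convex cone generated by the vectors $(w(u_l),L\tau_l^\nu)$. By Lemma 4(1) and (23),

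$$Q\subset\Pi_k:=\{x:\langle\xi_k,x\rangle\le0\},\qquad P_{\Pi_k}x^k=z^k,\qquad r\tau_k\le\|\xi_k\|\le K\tau_k.$$

The points $x^k$ are distinct, tend weakly to zero, and have norm at least $r$. They therefore have no strong accumulation point. Choose pairwise disjoint closed balls $B_k$ centered at $x^k$, with positive radii at most $\|\xi_k\|/2$. The radii tend to zero, so this family is locally finite.

Choose continuous functions $\chi_k:B_k\to[0,1]$ equal to 1 at the center and to 0 on the boundary. Set $T_1=2P_Q-I$ outside the balls, and

$$T_1x=2\big[\chi_k(x)P_{\Pi_k}x+(1-\chi_k(x))P_Qx\big]-x\qquad(x\in B_k).$$

This operator is continuous. Each of its values is a convex combination of reflections in convex sets containing $Q$, so it does not increase distances to points of $Q$.

For $x\in B_k$, we have $\langle\xi_k,x-T_1x\rangle\ge2\langle\xi_k,x\rangle\ge\|\xi_k\|^2$. Hence $x\notin Q$, and

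$$\|x-T_1x\|\ge r\tau_k,\qquad\operatorname{dist}(x,Q)\le L\tau_k^\nu+\tfrac12\|\xi_k\|\le K\tau_k^\nu.$$

Outside the balls, $\|x-T_1x\|=2\operatorname{dist}(x,Q)$. Thus $\operatorname{Fix}(T_1)=Q$, and (6) holds on bounded sets.

To check demiclosedness, let $x_n\rightharpoonup x$ and $x_n-T_1x_n\to0$. If infinitely many $x_n$ lie outside the balls, then $x\in Q$. Otherwise $x_n\in B_{k_n}$ for large $n$, with $k_n\to\infty$, and so $x=0\in Q$.

Finally, the two substeps send $x^k$ to $z^k$ and then to $x^{k+1}$. Also $\rho_k\le4\|\xi_k\|$. □

## 5. Exact Criteria for the Failure of Strong Convergence

### 5.1. Timetables

**Theorem 11.** *Let $\{n_j\}_{j\ge1}$ be a strictly increasing sequence of positive integers.*

1. *It is a timetable of some orbit of order 1 if and only if (4) holds. In that case, for each $\theta<1$, one cone and one starting point make it a timetable of (17) for every choice of $\theta_k\in[0,\theta]$.*
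2. *For $0\le\nu<1$, it is a timetable of some orbit of order $\nu$ if and only if (5) holds. In that case one can use (16), a continuous $T_1$, and $\theta_k=0$.*

*Proof.* In both necessity arguments, we discard finitely many terms and assume that $\|x^{n_{j+1}}-x^{n_j}\|\ge\varepsilon>0$ for all $j$.

*Necessity of (4).* Let $\Delta_i=\Delta([2^i,2^{i+1}])$. Lemmas 6 and 7 give $\sum_i\Delta_i^2<\infty$. Let $\mathcal J_j$ be the set of $i$ for which $[2^i,2^{i+1}]$ meets $[n_j,n_{j+1}]$. Then

$$\varepsilon^2\le\Big(\sum_{i\in\mathcal J_j}\Delta_i\Big)^2\le\Big(2+\log_2\frac{n_{j+1}}{n_j}\Big)\sum_{i\in\mathcal J_j}\Delta_i^2.$$

For large $i$ we have $\Delta_i<\varepsilon$. Such a block contains at most one $n_j$, so $i$ belongs to at most two sets $\mathcal J_j$. It follows that

$$\sum_j\frac1{2+\log_2(n_{j+1}/n_j)}<\infty.$$

In particular $n_{j+1}/n_j\to\infty$, and (4) follows.

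*Sufficiency of (4).* Set $\psi(n_j)=j$, interpolate linearly in $\log t$, and put $\psi=1$ on $[1,n_1]$. The integral (21) then equals the sum (4). Apply Theorem 9 with $\eta=1/4$. Since $\|w(j+1)-w(j)\|=(2-2e^{-1/2})^{1/2}>0.8$, the assertion follows.

For part 2, put

$$m_j=n_{j+1}-n_j,\qquad\beta=\frac{1-\nu}{1+\nu}>0.$$

*Necessity of (5).* Along the indices with $m_j>n_j$, the numbers $n_j$ grow at least geometrically. These indices contribute a finite amount to $\sum_jm_j^{-\beta}$.

For the other indices, consider the windows $I_j=[n_j-m_j,n_j+m_j)$. By (14) and Hölder's inequality,

$$\varepsilon^2\le K(2m_j)^{(1-\nu)/2}\Big(\sum_{k\in I_j}\sigma_k^2\Big)^{(1+\nu)/2}.$$

Hence $m_j^{-\beta}\le K\sum_{k\in I_j}\sigma_k^2$, where $K$ now also depends on $\varepsilon$.

Take any finite family of these windows. Go through it in order of increasing length, and keep a window if it is disjoint from those already kept. Every $I_j$ then meets a kept window $I_i$ with $m_i\le m_j$.

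Fix such an $i$ and an integer $q\ge0$. The windows $I_j$ that meet $I_i$ and satisfy $2^qm_i\le m_j<2^{q+1}m_i$ lie in an interval of length $10\cdot2^qm_i$. Their right halves are disjoint, so there are at most ten of them. Therefore

$$\sum_jm_j^{-\beta}\le\frac{10}{1-2^{-\beta}}\sum_{i\text{ kept}}m_i^{-\beta}\le K\sum_k\sigma_k^2.$$

The bound does not depend on the finite family, and (5) follows.

*Sufficiency of (5).* Define

$$M_k=1+\min_j\big(m_j+\operatorname{dist}(k,[n_j,n_{j+1}])\big),$$

$$d_k=\frac1{M_k},\qquad\tau_k=d_k^{1/(1+\nu)},\qquad u_k=\sum_{i<k}d_i.$$

Then $M_k\ge2$, $|M_{k+1}-M_k|\le1$ and $d_k\le\tau_k\le1$. Moreover,

$$\sum_k\tau_k^2=\sum_kM_k^{-1-\beta}\le\Big(1+\frac2\beta\Big)\sum_jm_j^{-\beta}<\infty,$$

and

$$u_{n_{j+1}}-u_{n_j}\ge\frac{m_j}{m_j+1}\ge\frac12. \tag{24}$$

It remains to verify (23). Put $s=u_l-u_{k+1}$. Since $|\log M_{i+1}-\log M_i|\le2d_i$, we have

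$$\tau_k^\nu\le e^{|u_l-u_k|}\tau_l^\nu\le e^{|s|+1}\tau_l^\nu.$$

Lemma 4(2) and $\tau_k^2\le\tau_k^{1+\nu}=d_k$ give

$$g_{d_k,\tau_k}(s)\le e^{2|s|-s^2/2}\tau_k^{1+\nu}\le e^{1+3|s|-s^2/2}\tau_k\tau_l^\nu\le e^6\tau_k\tau_l^\nu.$$

Lemma 10 now supplies an orbit. By (8) and (24), $\{n_j\}$ is a timetable of it. □

### 5.2. The Number of Moves

**Theorem 12.** *Let $\varepsilon>0$.*

1. *Each orbit of order 1 satisfies $N_\varepsilon(n)=o(\sqrt{\log n})$. Each orbit of order $\nu<1$ satisfies $N_\varepsilon(n)=o(n^{(1-\nu)/2})$. Neither exponent can be lowered.*
2. *For orbits of order 1 and all $n\ge1$,*
$$N_\varepsilon(n)\le K\Big(1+\frac E{\varepsilon^2}\Big)\sqrt{1+\log_2n},$$
*where $K$ depends only on the quantities listed in Lemma 6.*
3. *There is an absolute constant $c>0$ such that, for every large $n$, some orbit of alternating projections between a hyperplane and a cone has $E\le1$ and $N_{1/2}(n)\ge c\sqrt{\log n}$.*

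*Proof.* (1) Let $n_0=0$, and let $n_{j+1}$ be the first index after $n_j$ at which the distance from $x^{n_j}$ is at least $\varepsilon/2$. Then $N_\varepsilon(n)\le N:=\max\{j:n_j\le n\}$. If the sequence $\{n_j\}$ is finite, there is nothing to prove. Otherwise it is a timetable.

For fixed $j_0\ge1$ and $N\ge j_0$, the Cauchy–Schwarz and Hölder inequalities give

$$N-j_0\le\Big(\log n\sum_{j\ge j_0}\frac1{\log(n_{j+1}/n_j)}\Big)^{1/2}$$

and, with $m_j$ and $\beta$ as in the proof of Theorem 11,

$$N-j_0\le n^{(1-\nu)/2}\Big(\sum_{j\ge j_0}m_j^{-\beta}\Big)^{(1+\nu)/2}.$$

By Theorem 11, the relevant tail tends to zero as $j_0\to\infty$.

For optimality, apply Theorem 11 to $n_j=\lceil\exp(j^q)\rceil$ with $q>2$, and to $n_j=\lceil j^q\rceil$ with $q>2/(1-\nu)$.

(2) Partition $[0,n]$ successively into maximal intervals $[k_1,k_2]$ satisfying

$$K_0\sum_{k_1\le k<k_2}\sigma_k^2<\varepsilon^2.$$

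Every interval except the last satisfies $\sum_{k=k_1}^{k_2}\sigma_k^2\ge\varepsilon^2/K_0$. There are therefore at most $1+KE/\varepsilon^2$ intervals. In any chain from Definition 2, at most this many moves pass from one interval to another.

Each interval has at most $1+\log_2n$ dyadic blocks. By (15), each block has diameter less than $\varepsilon$, so it meets at most two moves of the chain. If $N'$ moves lie inside the interval, then

$$N'\varepsilon\le2\sum_J\Delta(J)\le2\varepsilon\sqrt{1+\log_2n}.$$

Summing over the intervals proves the bound.

(3) For $n\ge8$, apply Lemma 8 to

$$\omega(t)=\frac{(1+t/n)^{-1/20}}{20\sqrt{\log n}}.$$

Here $t_0=8$ and $W\le11/400$, so $r>3/4$. Also $\|x^0\|=1$ and $S=0$, so $E\le1$. We have

$$u(n+8)-u(8)\ge\frac{\log(n/8)}{40\sqrt{\log n}},$$

and $u$ increases by at most $1/4$ per step. Select successive indices between which $u$ increases by an amount in $[1,5/4]$. By (8), the corresponding iterates are more than $1/2$ apart. □

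### 5.3. A Residual Test for Strong Convergence

**Theorem 13.** *Let $0<\nu\le1$. Let $b:[1,\infty)\to(0,\infty)$ be of class $C^1$, and suppose that $tb'(t)/b(t)$ has a finite limit as $t\to\infty$. Every orbit of order $\nu$ with $\rho_k=O(b(k))$ converges strongly if and only if*

$$\int_1^\infty\frac{b(t)^{(1+\nu)/2}}{\sqrt t}\,dt<\infty. \tag{25}$$

*In that case, the limit $x^*$ belongs to $\Gamma$ and*

$$\|x^n-x^*\|=O\Big(\int_n^\infty\frac{b(t)^{(1+\nu)/2}}{\sqrt t}\,dt\Big). \tag{26}$$

*If $\nu=1$ and (25) fails, alternating projections between a hyperplane and a cone give a counterexample.*

*Proof.* Suppose that (25) holds. Since $b(k+1)/b(k)\to1$, the first inequality in (12) gives $v_k=O(b(k))$. Thus $\sigma_k=O(b(k))$. The values of $b$ on $[t,8t]$ are comparable, uniformly in $t$. By (14),

$$\Delta([2^i,2^{i+1}])\le K\big(2^ib(2^i)^{1+\nu}\big)^{1/2}\le K\int_{2^{i+1}}^{2^{i+2}}\frac{b(t)^{(1+\nu)/2}}{\sqrt t}\,dt.$$

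Summation proves strong convergence and (26). By (13), the limit belongs to $\Gamma$.

Now suppose that (25) fails. Put

$$B(t)=\big(tb(t)^{1+\nu}\big)^{1/2},\qquad B_1=\frac B{1+B}.$$

Then $\int_1^\infty B\,dt/t=\infty$, so the limit of $tB'/B$ is nonnegative. If this limit is positive, then $B\to\infty$. In either case,

$$\frac{tB_1'}{B_1}=\frac{tB'/B}{1+B}\to0.$$

Moreover, $\int_1^\infty B_1\,dt/t=\infty$. Otherwise the bounded logarithmic derivative would force $B_1\to0$, and then $B/B_1\to1$, a contradiction. Define

$$G(t)=1+\int_1^tB_1(s)\,\frac{ds}s,\qquad\omega=\frac{B_1}G.$$

Since $\omega/t=G'/G$ and $\omega^2/t\le G'/G^2$, we obtain

$$\omega\le\min\{1,B\},\qquad\frac{t\omega'}\omega\to0,\qquad\int_1^\infty\omega\,\frac{dt}t=\infty,\qquad\int_1^\infty\omega^2\,\frac{dt}t\le1. \tag{27}$$

If $\nu=1$, apply Lemma 8 to $t\mapsto\omega(Lt)$ with $L$ sufficiently large. The resulting orbit tends weakly to zero, and its norms tend to $r>0$. Its residual is $O(\omega(k)/\sqrt k)=O(b(k))$.

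If $0<\nu<1$, choose $k_0$ so large that $|t\omega'|\le\nu\omega/4$ for $t\ge k_0$. For $k\ge k_0$, put

$$d_k=\frac{\omega(k)}k,\qquad\tau_k=\Big(\frac{\omega(k)^2}k\Big)^{1/(1+\nu)},\qquad u_k=\sum_{k_0\le i<k}d_i.$$

Increasing $k_0$, we may assume that $\tau_k^{1-\nu}\le1/4$. By (27), $u_k\to\infty$, $\tau_k\le b(k)$ and $\sum_k\tau_k^2<\infty$. Also $d_k/\tau_k\to0$, because $\omega(k)=k^{o(1)}$.

We verify (23) for $k,l\ge k_0$. Put $s=u_l-u_{k+1}$. Lemma 4(2) gives $g_{d_k,\tau_k}(s)\le2(\tau_k^2+d_k[-s]_+)$. There are three cases.

- If $l\le k$, then $[-s]_+\le K\omega(k)(k/l)^{\nu/4}$ and $(\tau_l/\tau_k)^\nu\ge(k/l)^{\nu/4}$. Therefore
$$g_{d_k,\tau_k}(s)\le K\tau_k^{1+\nu}(k/l)^{\nu/4}\le K\tau_k\tau_l^\nu.$$
- If $k<l\le2k$, then $s\ge0$ and $\tau_k\le K\tau_l\le K\tau_l^\nu$, which gives (23).
- If $l>2k$, then $s\ge\omega(k)/4$. Hence $sd_k\ge\tau_k^{1+\nu}/4\ge\tau_k^2$, and $g_{d_k,\tau_k}(s)\le0$.

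After renumbering the indices from zero, Lemma 10 gives an orbit with residual $O(b(k))$ that converges weakly but not strongly. □

Bauschke and Tung [15] constructed a family of alternating projection examples whose Cesàro means do not converge strongly. The next result shows that every orbit of order 1 that fails to converge strongly has this property, including Hundal's.

**Corollary 14.** *Every orbit of order 1 satisfies*

$$\Big\|x^n-\frac1n\sum_{k=1}^nx^k\Big\|\to0.$$

*Proof.* By (15), the diameters of the dyadic blocks tend to zero. Hence, for every fixed $L>1$,

$$\max_{n/L\le k\le n}\|x^k-x^n\|\to0.$$

The orbit is bounded, and the remaining indices have total weight at most $1/L$. Let $n\to\infty$ and then $L\to\infty$. □

**Remark 15.** The bound $\sup_k\theta_k<1$ is used throughout, so inertial parameters tending to 1 are not covered. The operators constructed for $\nu<1$ are continuous and quasi-nonexpansive, but we do not claim that they are nonexpansive. In Theorem 12(2), optimality is proved for the dependence on $n$ only.

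In summary, strong convergence of the unmodified iteration can fail at every order of regularity, and conditions (4) and (5) describe exactly the times at which it can keep moving. For projections and other boundedly linearly regular operators, the number of moves along any one orbit grows more slowly than $\sqrt{\log n}$. For these operators, a residual of order $k^{-1/2}(\log k)^{-q}$ with $q>1$ already forces strong convergence.
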